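# Stability of Exact Penalty for Constraints with Nonconvexity of Rank at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization problems in a Banach space with finitely many constraints $\varphi_i(x)-q_i(Px)\le c_i$, where $\varphi_i$, $q_i$ are convex and $P$ is a continuous linear map onto $R^d$. A strictly feasible point is assumed to exist, and the objective functions have a bounded sublevel set and satisfy a one-sided estimate along segments. For $d\le2$ and all right-hand sides outside a closed null set, we prove that the generalized exact penalty property holds with a linear modulus and is stable under perturbations of the data. For $d=0$ there are no exceptions, and we obtain a stronger form of Zaslavski's stability theorem for convex constraints. For $d=3$ the property can fail on an interval of right-hand sides, in every infinite-dimensional Banach space. For $d\le2$ and a smaller class of objective functions, we also prove the property, without stability, for locally Lipschitz $q_i$ and almost every right-hand side.

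*Keywords:* Approximate solution, d.c. constraint, Morse–Sard theorem, penalty function

*Mathematics Subject Classification:* 49M30, 90C26, 90C30

## 1. Introduction

Exact penalization, which goes back to Eremin [10] and Zangwill [20], replaces a constrained problem by a single unconstrained one. Let $X$ be a Banach space. With the problem

$$(P)\qquad g_0(x)\to\min\quad\text{subject to } g_i(x)\le c_i,\ i=1,\dots,n,$$

we associate the function

$$\psi(x)=g_0(x)+\sum_{i=1}^n\lambda_i\max\{g_i(x)-c_i,0\}.\tag{1}$$

In infinite dimensions minimizers need not exist. For this reason Zaslavski [21, 22] introduced the *generalized exact penalty property*: there is $\Lambda_0$ such that for each $\epsilon>0$ there is $\delta>0$ for which every $\delta$-approximate minimizer of $\psi$, with all $\lambda_i\ge\Lambda_0$, lies within $\epsilon$ of a feasible $\epsilon$-approximate solution of (P).

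In [23, Theorem 2.3] he proved that, for convex constraints with a Slater point, $\Lambda_0$ and $\delta$ can be chosen uniformly over a neighborhood of the data. The perturbed constraints must be convex as well, except when $n=1$ [23, Theorem 4.1].

Results for nonconvex problems usually assume that the given right-hand side is regular. Examples are noncriticality with a Palais–Smale condition [21, 24], error bounds or well-posedness [8, 9], and regularity at infinity [12]. Regularity of almost every right-hand side is known in finite dimensions for smooth or definable data [18, 4]. The optimal values of the two problems agree for almost every right-hand side and large $\lambda_i$ [7, 6], but this does not locate the approximate minimizers.

We ask how much convexity can be removed from the theorem of [23] if no regularity or compactness assumption is put in its place. Nonconvexity is measured by its rank, as in [13]: the unperturbed constraint functions are $\varphi_i-q_i\circ P$ with $\varphi_i$, $q_i$ convex and $P:X\to R^d$. Under the standing assumptions of Section 2, the threshold is $d=2$.

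- For $d\le2$ the conclusion of [23] holds outside a closed null set of right-hand sides, with $\delta=\epsilon$ for $\epsilon\le1$, and with nonconvex perturbations for every $n$. For $d=0$ there are no exceptions, so both theorems of [23] are included (Theorem 2.3).
- For $d=3$ the property can fail on an interval, even with $n=1$ and $q_1(u)=|u|^2$ (Theorem 2.5).
- For $d\le 2$ and a smaller class of objective functions, the $q_i$ may be arbitrary locally Lipschitz functions. The property then holds almost everywhere, but we do not assert stability (Theorem 5.1).

Several ingredients are borrowed. Moving toward a Slater point is Robinson's argument [17], and linearizing the concave part is standard in d.c. programming. We use Minty's parametrization [14], a density argument familiar from sharp forms of Sard's theorem [15, 3], and a Cantor set of Whitney's type [19]. The nearest relatives of our measure estimates are the Morse–Sard theorems in the plane for d.c. functions [16], $BV_2$ functions [5] and proximal critical points [2]. Here the space is arbitrary, there are several constraints, and the critical levels need not be attained.

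## 2. Preliminaries and the main result

Let $(X,\|\cdot\|)$ be a Banach space and $B(x,r)$ its closed ball with center $x$ and radius $r$. We write $|\cdot|$ for the Euclidean norm, mes for outer Lebesgue measure, and $\mathbf 1=(1,\dots,1)\in R^n$. A *diagonal line* is a set $c+R^1\mathbf 1$. Inequalities between vectors are coordinatewise.

Fix a convex set $X_0\subset X$ of diameter at most $M<\infty$, a point $\theta\in X_0$, real numbers $b_0\le b_1$ and a function $H:X_0\to[0,\infty)$. Denote by $\mathcal F$ the set of all $g:X\to R^1\cup\{\infty\}$ such that:

**(B1)** $g\ge b_0$ on $X$, $g(\theta)\le b_1$, and $\{x:g(x)\le b_1+1\}\subset X_0$;

**(B2)** $g(x+s(z-x))\le g(x)+sH(z)$ whenever $g(x)\le b_1+1$, $z\in X_0$ and $0\le s\le1/2$.

**Example 2.1.** Let $g=g'+g''$, where $g'$ is convex and lower semicontinuous and $g''$ is Lipschitz on bounded sets. Suppose that $g(\theta)<\infty$ and $g(x)\to\infty$ as $\|x\|\to\infty$. Take $b_0=\inf g$, $b_1=g(\theta)$ and $X_0=\{x\in B(0,r):g'(x)\le r'\}$ with $r$, and then $r'$, large. Since $g'$ is bounded on $X_0$, we have $g\in\mathcal F$ with a constant function $H$.

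**Example 2.2.** The class $\mathcal A$ of [23] is contained in a class $\mathcal F$. Its members $g$ are lower semicontinuous and satisfy (B1) with common constants. Moreover, if $y\in X_0$ and $g(y)<\infty$, then $g(z)-g(y)\le M_1h(z,y)$ for all $z$ near $y$. Here $h(\cdot,y)$ is convex, $h(y,y)=0$, and
$$H(z):=2M_1\sup\{h(z,y):y\in X_0\}<\infty,\qquad z\in X_0.$$

To check (B2), put $x_s=x+s(z-x)$. If $s\le1/2$ and $g(x_s)<\infty$, convexity of $h(\cdot,x_s)$ gives, for $s'>s$ close to $s$,
$$g(x_{s'})-g(x_s)\le\frac{s'-s}{1-s}M_1h(z,x_s)\le(s'-s)H(z).$$
Let $s_0\le 1/2$. The set of $s\in[0,s_0]$ with $g(x_s)\le g(x)+sH(z)$ is closed and contains $0$. By the last inequality its largest element is $s_0$.

We turn to the constraints. Let $P:X\to R^d$, $d\ge0$, be continuous, linear and onto. For $i=1,\dots,n$ let $\varphi_i:X\to R^1\cup\{\infty\}$ be convex and lower semicontinuous with $\varphi_i(\theta)<\infty$, and let $q_i:R^d\to R^1$ be convex. Put
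$$f_i=\varphi_i-q_i\circ P,\qquad \Theta=\{c\in R^n:f_i(\theta)<c_i,\ i=1,\dots,n\},$$
$$C_i=X_0\cap\operatorname{dom}\varphi_i,\qquad C=\bigcap_iC_i,\qquad \varphi=(\varphi_1,\dots,\varphi_n),\qquad q=(q_1,\dots,q_n).$$

For $\eta>0$ let $\mathcal W(i,\eta)$ consist of all $g:X\to R^1\cup\{\infty\}$ which equal $\infty$ on $X_0\setminus C_i$ and have the form $\tilde\varphi-\tilde q+\rho$ on $C_i$, where:

- $\tilde\varphi$ is convex and $|\tilde\varphi-\varphi_i|\le\eta$ on $C_i$;
- $\tilde q$ is convex and $|\tilde q-q_i\circ P|\le\eta$ on $\{x:\operatorname{dist}(x,X_0)<2\}$;
- $|\rho|\le\eta$ on $C_i$, and $\rho$ is Lipschitz there with constant $\eta$.

No rank condition is imposed on the perturbed functions.

Let $D$ be the closure of $\{(Pz,a):z\in C,\ a\ge\varphi(z)\}$ in $R^d\times R^n$. Denote by $\Sigma$ the set of all $c\in R^n$ for which there are $u\in R^d$ and $\zeta_i\in\partial q_i(u)$ such that $(u,c+q(u))\in D$ and
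$$\max_i\,[a_i-q_i(u)-\langle\zeta_i,u'-u\rangle-c_i]\ge0\quad\text{for all }(u',a)\in D.\tag{2}$$
It is equivalent to require (2) only at the points $(Pz,\varphi(z))$, $z\in C$. Thus (2) says that the system obtained by linearizing the $q_i$ at $u$ has no Slater point in $C$.

Below, $v$ denotes the infimum of problem (P).

**Theorem 2.3.** *The set $\Sigma$ is closed, and the following assertions hold.*

*(i) If $d=0$, then $\Sigma\cap\Theta=\emptyset$. If $d\le2$, then $\Sigma$ meets every diagonal line in a set of one-dimensional measure zero. In particular, $\Sigma$ is then null and nowhere dense.*

*(ii) Let $d$ be arbitrary and $\bar c\in\Theta\setminus\Sigma$. Then there are $\Lambda_0,\eta>0$ with the following property. Suppose that*
$$g_0\in\mathcal F,\qquad g_i\in\mathcal W(i,\eta),\quad |c_i-\bar c_i|\le\eta\quad(i=1,\dots,n),\qquad \lambda:=\min_i\lambda_i\ge\Lambda_0.$$
*Then $\inf\psi=v$. Moreover, if $\delta\in[0,1]$ and $\psi(x)\le\inf\psi+\delta$, then there is $y\in X$ such that*
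$$g_i(y)\le c_i\ \ (i=1,\dots,n),\qquad g_0(y)\le v+\delta,\qquad\|y-x\|\le\Lambda_0\delta/\lambda.$$

For $d=0$ and $q_i=0$, the sets $\mathcal W(i,\eta)$ contain the sets $\mathcal V(i,\eta)$ and $\mathcal U(\eta)$ of [23]. By Example 2.2, Theorems 2.3 and 4.1 of [23] follow. The next statement is immediate from (ii).

**Corollary 2.4.** *Under the assumptions of Theorem 2.3(ii), $\psi$ and (P) have the same minimizers. If $\psi(x_j)\to\inf\psi$, then there are feasible points $y_j$ with $g_0(y_j)\to v$ and $\|x_j-y_j\|\to0$.*

An exceptional set is unavoidable as soon as $d=1$. Take $X=R^1$, $f_1(x)=-x^2$, $g_0(x)=|x|$, $\theta=1$ and $\bar c=0$. For $c=-s^2$ with $0<s<1/\lambda$ we have $\psi(0)=\lambda s^2<s=v$.

The next theorem shows that the bound $d\le2$ is optimal.

**Theorem 2.5.** *Let $X$ be infinite-dimensional and let $P:X\to R^3$ be continuous, linear and onto. There are a Lipschitz convex function $\varphi:X\to R^1$, numbers $r,\epsilon_0>0$ and a point $\theta\in B(0,r)$ such that the functions*
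$$f(x)=\varphi(x)-|Px|^2,\qquad g_0(x)=\max\{\|x\|-r,0\}$$
*satisfy $f(\theta)<0$ and have the following property. For all $c\in[0,1/144)$, $\lambda>0$ and $\delta>0$, the function $g_0+\lambda\max\{f-c,0\}$ has a $\delta$-approximate minimizer $x$ such that $f>c$ on $B(x,\epsilon_0)$.*

For smooth $q_i$, higher ranks can still be treated if a linear term is perturbed too, as is customary in generic results [18]. For $\xi\in R^d$ let $\Sigma_\xi$ be the set $\Sigma$ formed with $q_i-\langle\xi,\cdot\rangle$ in place of $q_i$.

**Proposition 2.6.** *Let $d$ be arbitrary and let the $q_i$ have locally Lipschitz gradients. Then $\{(\xi,c):c\in\Sigma_\xi\}$ is a closed null subset of $R^{d+n}$.*

## 3. Proof of Theorem 2.3

**Lemma 3.1.** *Let $E\subset R^2$, and let $t:E\to R^1$ satisfy $|t(w)-t(w')|\le K|w-w'|^2$. Then $\operatorname{mes}t(E)=0$.*

*Proof.* We may assume that $E$ is bounded and, extending $t$ by continuity, compact. Covering by squares shows that $t$ maps null sets to null sets. It remains to consider the set $E'$ of density points of $E$.

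Fix a natural number $k$ and $w\in E'$. If $w'\in E$ and $r=|w'-w|$ is small, then each point $w+l(w'-w)/k$, $0<l<k$, lies within $r/k$ of $E$. So $w$ is joined to $w'$ by a chain in $E$ with $k$ steps of length at most $3r/k$. Hence
$$|t(w')-t(w)|\le9K|w'-w|^2/k.$$

Let $E_j$ be the set of $w\in E'$ for which this holds for all $w'\in E$ with $|w'-w|\le1/j$. A fine square grid gives $\operatorname{mes}t(E_j)\le K'/k$, with $K'$ independent of $j$ and $k$. The sets $E_j$ increase to $E'$, so $\operatorname{mes}t(E')\le K'/k$. Let $k\to\infty$. ∎

*Proof of closedness and of (i).* The points $u$ in the definition of $\Sigma$ lie in the compact set $\operatorname{cl}P(X_0)$. Over this set each $\partial q_i$ has a compact graph. Since $D$ is closed and (2) passes to the limit, $\Sigma$ is closed.

If $d=0$ and $c\in\Theta$, then (2) fails at $(P\theta,\varphi(\theta))$. Thus $c\notin\Sigma$.

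Let $d\le2$ and fix $c\in R^n$. For each $t$ with $c+t\mathbf 1\in\Sigma$ choose corresponding $u$, $\zeta_i$ and put $w=u+\sum_i\zeta_i$. Let $t',u',\zeta_i',w'$ be another such collection. Apply (2), written for $c+t\mathbf 1$, at the point $(u',c+t'\mathbf 1+q(u'))\in D$. This gives
$$t-t'\le\max_i\,[q_i(u')-q_i(u)-\langle\zeta_i,u'-u\rangle].\tag{3}$$
The $i$th bracket is at most $\langle\zeta_i'-\zeta_i,u'-u\rangle$, and these numbers are nonnegative. Therefore
$$t-t'\le\Big\langle\sum_i(\zeta_i'-\zeta_i),u'-u\Big\rangle\le\tfrac14|w'-w|^2.$$
By symmetry, $t$ is a function of $w\in R^d\subset R^2$ to which Lemma 3.1 applies. Fubini's theorem completes the proof of (i). ∎

**Lemma 3.2.** *Let $\bar c\notin\Sigma$. There is $\sigma>0$ with the following property. If $g_i\in\mathcal W(i,\sigma)$, $|c_i-\bar c_i|\le\sigma$, $x\in X_0$ and $g_i(x)\le c_i+\sigma$ for all $i$, then there is $z\in C$ with $H(z)\le1/\sigma$ and*
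$$g_i(x+s(z-x))-c_i\le(1-s)(g_i(x)-c_i)-\sigma s,\qquad s\in[0,1],\ i=1,\dots,n.\tag{4}$$

*Proof.* Suppose that for each natural number $k$ the assertion fails with $\sigma=1/k$, for some $g_{ik}=\varphi_{ik}-q_{ik}+\rho_{ik}$, $c_{ik}$ and $x_k$. Then $x_k\in C$ and $f_i(x_k)\le\bar c_i+5/k$. Passing to a subsequence, assume that $u_k=Px_k\to u$. It follows that $(u,\bar c+q(u))\in D$.

The convex function $q_{ik}$ is bounded on an open set containing $B(x_k,1)$. Hence it has a subgradient $x_{ik}^*\in X^*$ at $x_k$, and
$$x_{ik}^*(e)\le q_i(u_k+Pe)-q_i(u_k)+2/k\quad\text{for }\|e\|\le1.\tag{5}$$
So the $x_{ik}^*$ are bounded, and their restrictions to $\ker P$ tend to zero in norm.

Let $J$ be a linear right inverse of $P$. Along a further subsequence, $J^*x_{ik}^*\to\zeta_i$. The decomposition $e=(e-JPe)+JPe$ shows that $\|x_{ik}^*-P^*\zeta_i\|\to0$. Passing to the limit in (5) with $e=Jw$ and $w$ small, we get $\zeta_i\in\partial q_i(u)$.

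Since $\bar c\notin\Sigma$, there is $z\in C$ such that
$$\varphi_i(z)-q_i(u)-\langle\zeta_i,Pz-u\rangle<\bar c_i,\qquad i=1,\dots,n.\tag{6}$$
Convexity of $\varphi_{ik}$, the subgradient inequality and the Lipschitz bound for $\rho_{ik}$ give
$$g_{ik}(x_k+s(z-x_k))\le(1-s)g_{ik}(x_k)+sA_{ik},\qquad s\in[0,1],$$
where
$$A_{ik}=\varphi_{ik}(z)-q_{ik}(x_k)-x_{ik}^*(z-x_k)+\rho_{ik}(x_k)+M/k.$$
The numbers $A_{ik}$ converge to the left side of (6). Thus for large $k$ we have $A_{ik}\le c_{ik}-1/k$ for all $i$, and $H(z)\le k$. This contradicts the choice of the $k$th data. ∎

*Proof of (ii).* Take $\sigma$ from Lemma 3.2. Choose $\eta\in(0,\sigma]$ with $f_i(\theta)+4\eta\le\bar c_i$ for all $i$, and put
$$\Lambda_0=\max\{(b_1-b_0+1)/\sigma,\ 2/\sigma^2,\ 2M/\sigma\}.$$
Then $\theta$ is feasible for (P), so $\inf\psi\le v\le b_1$.

Let $\psi(x)\le b_1+1$ and $\gamma=\max_i\max\{g_i(x)-c_i,0\}$. By (B1), $x\in X_0$ and $\gamma\le\sigma$. Take $z$ from Lemma 3.2 and set
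$$s=\frac{\gamma}{\gamma+\sigma}\le\min\Big\{\frac12,\frac\gamma\sigma\Big\},\qquad y=x+s(z-x).$$
By (4), $y$ is feasible. By (B2),
$$v\le g_0(y)\le g_0(x)+\gamma/\sigma^2\le\psi(x)-\lambda\gamma/2.$$
This proves that $\inf\psi=v$. If $\psi(x)\le v+\delta$ with $\delta\le1$, it also gives $g_0(y)\le v+\delta$ and $\gamma\le2\delta/\lambda$. Hence $\|y-x\|\le M\gamma/\sigma\le\Lambda_0\delta/\lambda$. Theorem 2.3 is proved. ∎

## 4. Proofs of Theorem 2.5 and Proposition 2.6

*Proof of Theorem 2.5.* Fix a bijection $N:\{0,1\}^3\to\{0,\dots,7\}$. For each sequence $\omega_j\in\{0,1\}^3$ put
$$u=\sum_{j\ge1}(2/5)^j\omega_j,\qquad\tau=\frac1{144}\sum_{j\ge1}8^{-j}N(\omega_j).$$
If two sequences first differ at the index $j$, then $|u-u'|\ge(2/5)^j/3$ and $|\tau-\tau'|\le8^{1-j}/144$. Since $1/8<4/25$, we obtain
$$|\tau-\tau'|\le\tfrac12|u-u'|^2.\tag{7}$$
The numbers $\tau$ fill $[0,1/144]$. Choose pairs $(u_k,\tau_k)$ of this form with $\{\tau_k\}$ dense in that interval.

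Let $J$ be a linear right inverse of $P$. The space $\ker P$ contains a normalized basic sequence $\{e_k\}$. Extend its coefficient functionals to $\ker P$ by the Hahn–Banach theorem and compose them with $I-JP$. This gives a bounded sequence $e_k^*\in X^*$ with $e_k^*(e_j)=\delta_{kj}$ and $e_k^*\circ J=0$. Put
$$x_k=Ju_k+e_k,\qquad\ell_k(x)=2-\tfrac32e_k^*(x).$$
Then $\ell_k(x_k)=1/2$, and $\ell_k(x_j)=2$ for $j\ne k$. Define
$$\varphi(x)=\sup\{\tau_k+|u_k|^2+2\langle u_k+w,Px-u_k\rangle-|w|^2\ell_k(x):\ k\ge1,\ w\in R^3,\ |w|\le1\}.$$
This is a supremum of affine functions with uniformly bounded coefficients, so it is convex and Lipschitz. We have
$$f(x)=\sup_{k,w}\{\tau_k-|Px-u_k|^2+2\langle w,Px-u_k\rangle-|w|^2\ell_k(x)\}.\tag{8}$$

At $x=x_j$, the terms with $k=j$ have supremum $\tau_j$. The terms with $k\ne j$ are at most $\tau_k-\frac12|u_j-u_k|^2$, which is at most $\tau_j$ by (7). Thus $f(x_j)=\tau_j$.

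Choose $\epsilon_0>0$, independent of $k$, such that $|Px-u_k|\le1$ and $\ell_k(x)\le1$ on $B(x_k,\epsilon_0)$. Taking $w=Px-u_k$ in (8) shows that $f\ge\tau_k$ on this ball.

Since $\varphi$ is Lipschitz, $f(Ju)\to-\infty$ as $|u|\to\infty$. Choose $\theta$ with $f(\theta)<0$, and then $r$ such that $B(0,r)$ contains $\theta$ and all $x_k$. For $c\in[0,1/144)$ the penalized function has infimum $0$. Any $x_k$ with $c<\tau_k<c+\delta/\lambda$ has the required properties. ∎

*Proof of Proposition 2.6.* Closedness is proved as for $\Sigma$. Let $K$ be a Lipschitz constant of all $\nabla q_i$ on $\operatorname{cl}P(X_0)$, and fix $c$. Suppose that $c+t\mathbf 1\in\Sigma_\xi$ and $c+t'\mathbf 1\in\Sigma_{\xi'}$, with corresponding points $u,u'$. The argument which gave (3) now gives
$$t-t'\le\tfrac K2|u-u'|^2+\langle\xi-\xi',u'\rangle.\tag{9}$$
Adding the symmetric inequality, we get $\langle\xi-\xi',u-u'\rangle\le K|u-u'|^2$.

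With $w=(K+1)u-\xi$, it follows that $|u-u'|\le|w-w'|$ and $|\xi-\xi'|\le(K+2)|w-w'|$. Since $u,u'$ stay in a bounded set, (9) shows that $t$ is a Lipschitz function of $w$ too. So these pairs $(\xi,t)$ form a Lipschitz image of a subset of $R^d$, which is null in $R^{d+1}$. Apply Fubini's theorem. ∎

## 5. An extension of Theorem 2.3 to Lipschitz nonconvex terms

In this section $P:X\to R^2$ is continuous and linear, not necessarily onto. The functions $\varphi_i$ are as before, and
$$f_i=\varphi_i+p_i\circ P,$$
where $p_i:R^2\to R^1$ are arbitrary locally Lipschitz functions. The sets $C$ and $\Theta$ are defined as in Section 2.

**Theorem 5.1.** *Suppose that $H$ is bounded and $g_0\in\mathcal F$, and let $g_i=f_i$ for $i=1,\dots,n$. For almost every $c\in\Theta$ there is $\Lambda_0>0$ such that for each $\epsilon>0$ there is $\delta>0$ with the following property.*

*If $\min_i\lambda_i\ge\Lambda_0$ and $\psi(x)\le\inf\psi+\delta$, then there is $y\in X$ such that*
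$$\|y-x\|\le\epsilon,\qquad f_i(y)\le c_i\ \ (i=1,\dots,n),\qquad g_0(y)\le v+\epsilon.$$

The theorem applies to all objective functions of Example 2.1. Its constants depend on $c$ and on the data. By Theorem 2.5, it is false with $R^3$ in place of $R^2$.

## 6. Proof of Theorem 5.1

We use three known facts about a convex function $m:R^k\to R^1$.

- Its gradient belongs to $BV_{loc}$, and $D^2m$ is a measure with values in the positive semidefinite matrices [11].
- It has a second-order Taylor expansion at almost every point (Aleksandrov's theorem [11]).
- The density of the singular part of $D^2m$ with respect to its total variation has rank one almost everywhere with respect to that variation. This is Alberti's theorem [1], applied to $\nabla m$.

**Lemma 6.1.** *Let $m:R^k\to R^1$ be convex, $k\ge2$. There is an affine function $A\le m$ such that*
$$\sup_{B(0,r)}(m-A)\le K_kr^{2-k}\,\Delta m(B(0,2r)),$$
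*where $K_k$ depends only on $k$.*

*Proof.* For smooth $m$ let $A$ be tangent at $0$ and put $f=m-A\ge0$. By convexity, the outer normal derivative of $f$ on $S=\partial B(0,2r)$ is at least $f/(2r)$. Hence $\int_Sf\le2r\,\Delta m(B(0,2r))$. Since $f$ is subharmonic and nonnegative, Poisson's formula bounds $f$ on $B(0,r)$ by a constant times its mean over $S$. The general case follows by mollification, the balls being closed. ∎

**Lemma 6.2.** *Let $s\in(0,1/2]$. For almost every $c\in R^n$ there is $\delta>0$ with the following property. If $x\in C$ and $f_i(x)\le c_i+\delta$ for all $i$, then there is $z\in C$ with $f_i(x+s(z-x))\le c_i$ for all $i$.*

*Proof.* Only the values of $p=(p_1,\dots,p_n)$ on $\operatorname{cl}P(X_0)$ matter. So we may assume that each $p_i$ is Lipschitz on $R^2$ with constant $L$. Below, $K$ denotes constants depending only on $n$, $L$ and $s$.

*Step 1: reduction to $R^{n+1}$.* Let $Y=\{(u,a)\in R^2\times R^n:a_n=0\}$, identified with $R^{n+1}$. For $y=(u,a)\in Y$ put
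$$m(y)=\inf_{z\in C}\Big\{\max_i(\varphi_i(z)-a_i)+L|Pz-u|\Big\},$$
$$\Phi(y)=a+p(u),\qquad F(y)=\Phi(y)+m(y)\mathbf 1.$$
The $\varphi_i$ are bounded below on $C$, so $m$ is finite. It is also convex and Lipschitz. Define
$$\beta(y,y')=(1-s)m(y)+s\,m\big(y+(y'-y)/s\big)-m(y').$$
This quantity does not change if an affine function is subtracted from $m$. Let $Z$ be the closed set of all $y\in Y$ such that
$$\max_i\,[F_i(y')-F_i(y)]\ge-\beta(y,y')\quad\text{for all }y'\in Y.$$
We claim that every $c$ for which the assertion of the lemma fails belongs to $F(Z)$.

For such $c$ there are $x_k\in C$ with $f_i(x_k)\le c_i+1/k$ for all $i$, such that no point $x_k+s(z-x_k)$, $z\in C$, is feasible. We may assume that $Px_k\to u$. Write $c-p(u)=a+t\mathbf 1$ with $a_n=0$, and put $y=(u,a)$. Then $\limsup_k\varphi_i(x_k)\le a_i+t$, and so $m(y)\le t$.

By convexity of the $\varphi_i$, for each $z\in C$ we get in the limit
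$$\max_i\,[s(\varphi_i(z)-a_i-t)+p_i(u+s(Pz-u))-p_i(u)]\ge0.$$
Let $y'=(u',a')\in Y$. Insert the estimates
$$\varphi_i(z)\le a_i'+\max_j(\varphi_j(z)-a_j'),\qquad p_i(u+s(Pz-u))\le p_i(u+s(u'-u))+sL|Pz-u'|,$$
and take the infimum over $z$. This yields
$$\max_i\,[\Phi_i(y+s(y'-y))-\Phi_i(y)]+s(m(y')-t)\ge0.$$
The choice $y'=y$ shows that $t=m(y)$, so $c=F(y)$. The last inequality, with $y+s(y'-y)$ as the new variable, then says that $y\in Z$. The claim is proved.

It remains to show that $\operatorname{mes}F(Z)=0$. The definition of $Z$ implies that
$$y,y'\in Z,\quad F(y')-F(y)=t\mathbf 1\quad\Longrightarrow\quad|t|\le\max\{\beta(y,y'),\beta(y',y)\}.\tag{10}$$

*Step 2: points of finite curvature.* Let $Z_j$ be the closed set of $y\in Z$ such that
$$m(y+e)+m(y-e)-2m(y)\le j|e|^2\quad\text{for all }e\in Y.$$
Subtracting an affine function supporting $m$ at $y$, we see that $\beta(y,y')\le j|y'-y|^2/s$ for $y\in Z_j$.

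Fix $c$ and consider the points $y=(u,a)\in Z_j$ with $F(y)=c+t\mathbf 1$ for some $t$. They satisfy $a_i=c_i-c_n-p_i(u)+p_n(u)$, so $y$ is a Lipschitz function of $u\in R^2$. By (10), $t$ is a function of $u$ to which Lemma 3.1 applies. The set $F(Z_j)$ is $\sigma$-compact, so Fubini's theorem gives $\operatorname{mes}F(Z_j)=0$.

By Aleksandrov's theorem and the Lipschitz continuity of $m$, the Borel set $Z\setminus\bigcup_jZ_j$ is null. It is therefore enough to prove that $\operatorname{mes}F(Z\cap N)=0$ for each bounded Borel null set $N\subset Y$.

*Step 3: an estimate on thin boxes.* Let $e\in Y$ be a unit vector and $\eta\in(0,1]$. Consider the nonnegative measures
$$\mu=\Delta m,\qquad\mu_e=\Delta m-\partial_{ee}m.$$
We show that for every Borel set $T\subset Y$,
$$\operatorname{mes}F(Z\cap T)\le K\,[\eta\,\mu(T)+\eta^{-1}\mu_e(T)].\tag{11}$$

Let $Q$ be a closed rectangular box with an edge of length $\eta r$ parallel to $e$ and $n$ edges of length $r$. Let $Q^*$ be its concentric dilate by the factor $4\sqrt{n+1}/s$. For $y,y'\in Q$, the point $y+(y'-y)/s$ lies in the concentric dilate of $Q$ by $2/s$. Map $Q$ affinely onto the unit cube centered at $0$ and apply Lemma 6.1 with radius $\sqrt{n+1}/s$. Returning to the original variables, we get for all $y,y'\in Q$
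$$\beta(y,y')\le\beta_Q:=\frac{K}{\eta r^{n+1}}\,[\eta^2r^2\mu(Q^*)+r^2\mu_e(Q^*)].$$

On the compact set $F(Z\cap Q)$, each of the $n-1$ coordinates $c_i-c_n$ varies by at most $Kr$. When these are fixed, $c_n$ varies by at most $\beta_Q$, by (10). Hence
$$\operatorname{mes}F(Z\cap Q)\le Kr^{n-1}\beta_Q\le K\,[\eta\,\mu(Q^*)+\eta^{-1}\mu_e(Q^*)].$$

Let $T$ be compact. Tile $Y$ by translates of $Q$ and sum over those which meet $T$. The overlap of the dilated boxes is bounded in terms of $n$ and $s$. Letting $r\to0$ gives (11) for compact $T$. It extends to open sets by exhaustion, and to Borel sets by outer regularity.

*Step 4: the singular part.* By Alberti's theorem, at $\mu$-almost every $y\in N$ the density of $D^2m$ with respect to $\mu$ is $e(y)\otimes e(y)$ for some unit vector $e(y)$. Using a finite $\eta$-net $\{e_l\}$ of the unit sphere, split $N$ into a $\mu$-null Borel set and finitely many disjoint Borel sets $T_l$ on which $1-\langle e_l,e(y)\rangle^2\le\eta^2$. Then $\mu_{e_l}(T_l)\le\eta^2\mu(T_l)$.

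Since $\mu_e\le\mu$, the $\mu$-null set contributes nothing in (11). Summing (11) over the $T_l$ gives
$$\operatorname{mes}F(Z\cap N)\le2K\eta\,\mu(N).$$
Let $\eta\to0$. ∎

*Completion of the proof of Theorem 5.1.* Write $v(c)$ for the infimum of (P). On $\Theta$ this function takes values in $[b_0,b_1]$ and is nonincreasing in each variable. It is measurable, because the boundary of each of its sublevel sets meets every diagonal line at most once.

We use the classical argument for generic calmness [7]. By Lebesgue's differentiation theorem on diagonal lines and Fubini's theorem,
$$\sup_k\,k\,[v(c)-v(c+\mathbf 1/k)]<\infty$$
for almost every $c\in\Theta$. Fix such a $c$ for which, in addition, the assertion of Lemma 6.2 holds with $s=1/j$ for all $j\ge2$. By monotonicity and boundedness of $v$, there is $\Lambda>0$ such that
$$v(c+t\mathbf 1)\ge v(c)-\Lambda t\quad\text{for all }t\ge0.$$

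Put $\Lambda_0=\Lambda+1$ and $\gamma(x)=\max_i\max\{f_i(x)-c_i,0\}$. If all $\lambda_i\ge\Lambda_0$ and $\gamma(x)<\infty$, then
$$\psi(x)\ge v(c+\gamma(x)\mathbf 1)+\Lambda_0\gamma(x)\ge v(c)+\gamma(x).$$
In particular, $\inf\psi=v(c)$.

Given $\epsilon>0$, choose $s=1/j\le1/2$ with $sM\le\epsilon$ and $s\sup H\le\epsilon/2$. Take $\delta\le\min\{1,\epsilon/2\}$ as in Lemma 6.2. If $\psi(x)\le\inf\psi+\delta$, then $\gamma(x)\le\delta$ and $g_0(x)\le v(c)+\delta\le b_1+1$. Thus $x\in C$.

Lemma 6.2 provides a feasible point $y=x+s(z-x)$ with $z\in C$. We have $\|y-x\|\le\epsilon$ and, by (B2), $g_0(y)\le v(c)+\epsilon$. Theorem 5.1 is proved. ∎

## References

[1] G. Alberti: Rank one property for derivatives of functions with bounded variation, Proc. Roy. Soc. Edinburgh Sect. A 123 (1993) 239–274.

[2] D. Azagra, J. Ferrera, J. Gómez-Gil: Nonsmooth Morse–Sard theorems, Nonlinear Anal. 160 (2017) 53–69.

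[3] S. M. Bates: Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993) 279–283.

[4] J. Bolte, A. Hochart, E. Pauwels: Qualification conditions in semialgebraic programming, SIAM J. Optim. 28 (2018) 1867–1891.

[5] J. Bourgain, M. V. Korobkov, J. Kristensen: On the Morse–Sard property and level sets of Sobolev and BV functions, Rev. Mat. Iberoam. 29 (2013) 1–23.

[6] J. V. Burke: Calmness and exact penalization, SIAM J. Control Optim. 29 (1991) 493–497.

[7] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

[8] M. V. Dolgopolik: A unifying theory of exactness of linear penalty functions, Optimization 65 (2016) 1167–1202.

[9] M. V. Dolgopolik: Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems, arXiv:2508.16462.

[10] I. I. Eremin: The penalty method in convex programming, Sov. Math., Dokl. 8 (1966) 459–462.

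[11] L. C. Evans, R. F. Gariepy: Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton (1992).

[12] L. Jiao, T.-S. Pham, N. V. Tuyen: Exact penalty functions in optimization with unbounded constraint sets, arXiv:2507.03424.

[13] H. Konno, P. T. Thach, H. Tuy: Optimization on Low Rank Nonconvex Structures, Kluwer, Dordrecht (1997).

[14] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[15] A. Norton: A critical set with nonnull image has large Hausdorff dimension, Trans. Amer. Math. Soc. 296 (1986) 367–376.

[16] D. Pavlica, L. Zajíček: Morse–Sard theorem for d.c. functions and mappings on $R^2$, Indiana Univ. Math. J. 55 (2006) 1195–1207.

[17] S. M. Robinson: An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975) 271–273.

[18] J. E. Spingarn, R. T. Rockafellar: The generic nature of optimality conditions in nonlinear programming, Math. Oper. Res. 4 (1979) 425–430.

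[19] H. Whitney: A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.

[20] W. I. Zangwill: Nonlinear programming via penalty functions, Management Sci. 13 (1967) 344–358.

[21] A. J. Zaslavski: A sufficient condition for exact penalty in constrained optimization, SIAM J. Optim. 16 (2005) 250–262.

[22] A. J. Zaslavski: Existence of approximate exact penalty in constrained optimization, Math. Oper. Res. 32 (2007) 484–495.

[23] A. J. Zaslavski: Existence of exact penalty and its stability for inequality-constrained optimization problems, J. Convex Anal. 16 (2009) 261–276.

[24] A. J. Zaslavski: Stability of exact penalty for nonconvex inequality-constrained minimization problems, Taiwanese J. Math. 14 (2010) 1–19.
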